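\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Gram}{Gram}
\DeclareMathOperator{\tr}{tr}

\title{Constant-Factor Optimal Product Quantization\\ for Log-Concave Data and Arbitrary Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare product quantization with every other way of compressing a database for inner product queries. Let the database consist of $n$ independent samples from a log-concave distribution. For any index of $nb$ bits, there is a randomized product quantizer, in suitable linear coordinates, that uses the same $b$ bits per vector and matches the index on every query at once. Its expected fraction of misordered pairs is at most an absolute constant times that of the index, plus $O(1/n)$, and its mean score error is also within a constant factor. Given the data mean and covariance and $m$ example queries from an arbitrary distribution, a convex program finds a product quantizer whose expected ranking error is $O(\mathrm{optimum}+1/n+b/m)$, in any dimension. The term $b/m$ is necessary when $\log m\ll b\le m$, and the query covariance cannot replace the examples. For Gaussian data we also match any achievable error tolerance and failure probability $\delta\le1/8$ up to constants, using a linearly decoded code of $O(b+\log^2(1/\delta))$ bits and $O(b/\delta)$ examples.
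\end{abstract}

\section{Introduction}

Inner product search orders a database $x_1,\dots,x_n\in\mathbb{R}^d$ by the scores $q^Tx_i$, where the query $q$ comes from a distribution $\Q$. The QUIP method of Guo, Kumar, Choromanski and Simcha~\cite{quip} splits the space into subspaces, quantizes each separately, and computes scores by table lookups. It adapts to $\Q$ either through the matrix $\Sigma_{\Q}=\E qq^T$ or through ranking constraints on a few example queries. The second variant performed better in their experiments, and its analysis was left open.

Three questions lie behind this design. How much accuracy does the product structure lose, compared with the best use of the same bits? What has to be known about the queries? How many examples are needed to learn it? For Gaussian data and mean squared error, the first two belong to classical rate--distortion theory. But ranking error is not a quadratic loss, data need not be Gaussian, and codes often have fewer bits than the vectors have coordinates. In that regime a guarantee that gives away $O(d)$ bits says little.

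We answer the three questions, up to constant factors, for a class of data distributions that contains all log-concave ones. Nothing is assumed about the queries. The benchmark is an arbitrary index, which may encode the whole database jointly, know $\Q$ exactly, and use unlimited computation. Our main result is that one product quantizer with the \emph{same number of bits} is within a constant factor of such an index on \emph{every query}, apart from an additive $O(1/n)$ in the ranking error (Sec.~\ref{sec:theory}). The reason is geometric: what any code reveals about the different directions is dominated by a single ellipsoid whose volume is set by the code length. The best ellipsoid for $\Q$ can be learned by convex programming (Sec.~\ref{sec:method}), with a number of examples that does not grow with $d$ or $n$. For Gaussian data we also obtain optimal concentration up to constants, by imposing constraints from the examples during encoding (Sec.~\ref{sec:tails}).

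Our ranking criterion counts all misordered pairs. We make no optimality claim for top-$1$ recall, and we analyze new learning procedures rather than the alternating minimization of~\cite{quip}.

\section{Related works}

Product quantization was brought to vector search by J\'egou et al.~\cite{pq}, and Ge et al.~\cite{opq} optimized its rotation. Allocating bits along an eigenbasis goes back to transform coding~\cite{hs}. Recently, Liberty, Padaki and Ingber~\cite{lpi} found the best rotation for Gaussian data under squared error, and a near-optimal segmentation under a surrogate cost. Their benchmark is the best product quantizer. Harbuzova, Ordentlich and Polyanskiy~\cite{hop} compare with unrestricted codes, for Gaussian data and a quadratic loss. Random rotation followed by scalar quantization, which we use within subspaces, is near-optimal for worst-case vectors~\cite{eden,turbo} but does not adapt to the queries.

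The connection between the slicing problem and the entropy of log-concave vectors is developed in~\cite{bm}, and~\cite{mk} gives rate--distortion bounds for log-concave sources. We use the solution of the slicing problem by Klartag and Lehec~\cite{kl}. For Gaussian sources, Gaussian channels are known to be extremal for weighted sums of the information about linear projections~\cite{lccv}. This is the closest antecedent of Theorem~\ref{thm:ellipsoid}. Our proof instead combines John's optimality conditions with the Cauchy--Binet formula, a classical pairing in convex geometry (see~\cite{ps}). The new point is that the loss from non-Gaussianity is charged only to directions that the code resolves, where a constant factor in accuracy pays for it. We know of no earlier constant-factor comparison with arbitrary indexes, at equal length, for all log-concave data and all queries.

Our convex program is a constrained form of the $L_1$ position of Lewis~\cite{lewis}, and we analyze it by leave-one-out stability~\cite{be}. For the quadratic loss with Gaussian queries, dimension-free sample bounds follow from dimension reduction for $k$-means~\cite{mmr}. Sec.~\ref{sec:tails} is related to the link between Gaussian quantization and small-ball probabilities, established with exponentially large random codebooks in~\cite{dfms}. Its iteration is inspired by the truncation algorithm of~\cite{lv} and uses the sign estimator of~\cite{qjl}.

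\section{Query-aware product quantization}
\label{sec:method}

We assume that the mean and the covariance $\Sigma_X\succ0$ of the data distribution are known. Replacing $x$ by $\Sigma_X^{-1/2}(x-\E x)$ and $q$ by $\Sigma_X^{1/2}q$ shifts all scores of a query by the same known amount. So from now on $\E x=0$ and $\E xx^T=I$. Rankings do not depend on the length of a nonzero query, so queries have unit length, except in Theorem~\ref{thm:tails} and its proof.

\begin{definition}
The data distribution is \emph{$\kappa$-regular} if $\E(u^Tx)^6\le\kappa^6$ for every unit vector $u$, and the projection of $x$ on every $k$-dimensional subspace has a density bounded by $\kappa^k$.
\end{definition}

Every log-concave distribution is $\kappa$-regular for an absolute constant $\kappa$. The moment bound is standard. The projections are isotropic and log-concave, and the slicing theorem~\cite{kl} states that such a density on $\mathbb{R}^k$ is at most $\kappa^k$. Below, $C$ denotes constants that depend only on $\kappa$, the length $b$ is a positive integer, and $n\ge2$.

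\subsection{Building codebooks from an error matrix}
\label{sec:build}

Our quantizer is specified by a target $M$ for its error covariance. Define
\[
\cM_b=\{M:\ 0\prec M\preceq I,\ \det M\ge4^{-b}\},\qquad \|q\|_M=\sqrt{q^TMq}.
\]
Let $M\in\cM_b$ have eigenvalues $\sigma_i^2$. Put $\ell_i=\lfloor\log_2(1/\sigma_i)\rfloor$, so that $\sum_i\ell_i\le b$. Let $V_\ell$ be the span of the eigenvectors with $\ell_i=\ell$. The subspace $V_0$ is discarded. For each $\ell\ge1$ we draw a uniformly random orthonormal basis of $V_\ell$, shared by all database vectors. Each of its coordinates gets the codebook
\[
\Big\{\tan\Big(\frac{\pi(j-1/2)}{2^\ell}-\frac\pi2\Big):\ j=1,\dots,2^\ell\Big\}.
\]
A coordinate is clipped to the range of this codebook and then rounded at random, without bias, to one of the two adjacent codewords. Different coordinates are rounded independently. This is a product quantizer with one-dimensional blocks and at most $b$ bits. If $\hat x$ is the reconstruction, then $q^T\hat x$ is a sum of at most $b$ table entries. Blocks can be merged into larger tables without changing the estimate.

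\begin{lemma}
\label{lem:pq}
For $\kappa$-regular data and every unit $q$, we have $\E(q^Tx-q^T\hat x)^2\le C\|q\|_M^2$. The estimates misorder or tie two independent data vectors with probability at most $C\|q\|_M$.
\end{lemma}

\begin{proof}
Let $q_\ell$ be the projection of $q$ on $V_\ell$. Then $\sum_{\ell\ge0}4^{-\ell}\|q_\ell\|^2\le4\|q\|_M^2$. The error comes from discarding, rounding and clipping. The discarded part has second moment $\|q_0\|^2$.

Between adjacent angles of a codebook, the cosine changes by a factor of at most $3$. The gap containing $t$ therefore has length at most $9\pi2^{-\ell}(1+t^2)$. Given $x$ and the bases, the rounding errors are independent and centered. Their contribution has second moment at most $C\sum_\ell4^{-\ell}\|q_\ell\|^2$.

The largest codeword is at least $2^{\ell-1}$, so clipping moves $t$ by at most $4^{1-\ell}|t|^3$. Fix $\ell\ge1$. Let $k=\dim V_\ell$, let $y$ be the projection of $x$ on $V_\ell$, let $s=\|y\|/\sqrt k$, and let $w_\ell\in V_\ell$ be the clipping error. A uniform unit vector $u\in V_\ell$ has $\E_u(u^Ty)^6\le15s^6$, so $\E[\|w_\ell\|^2\mid x]\le240\cdot16^{-\ell}ks^6$. Given $x$, the law of $w_\ell$ is invariant under the orthogonal maps of $V_\ell$ that fix $y$. Hence
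\[
\E[(q^Tw_\ell)^2\mid x]\le\E[\|w_\ell\|^2\mid x]\Big(\frac{(q^Ty)^2}{\|y\|^2}+\frac{2\|q_\ell\|^2}{k}\Big)
\le\frac{240}{16^{\ell}}\big(s^4(q_\ell^Tx)^2+2s^6\|q_\ell\|^2\big).
\]
Convexity gives $\E s^6\le\kappa^6$. By H\"older's inequality, $q^Tw_\ell$ has $L_2$ norm at most $C4^{-\ell}\|q_\ell\|$. By Cauchy--Schwarz these norms sum to at most $C(\sum_\ell4^{-\ell}\|q_\ell\|^2)^{1/2}$. This proves the first claim.

Let $e,e'$ be the score errors of $x,x'$. A misordering or a tie requires $|q^Tx-q^Tx'|\le2\max(|e|,|e'|)$. The score $q^Tx'$ is independent of $(q^Tx,e)$ and has density at most $\kappa$. By symmetry the probability is at most $8\kappa\E|e|$.
\end{proof}

\subsection{Learning the error matrix from example queries}
\label{sec:learn}

Lemma~\ref{lem:pq} suggests the objective
\[
\Delta(b)=\min_{M\in\cM_b}\E_{q\sim\Q}\|q\|_M .
\]
The squared-error criterion of~\cite{quip} corresponds instead to $\E\|q\|_M^2=\tr(M\Sigma_{\Q})$. Given independent examples $q_1,\dots,q_m\sim\Q$, we minimize
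\begin{equation}
\label{eq:program}
G(M)=\sum_{i=1}^m\|q_i\|_M-\tfrac12\ln\det M\qquad\text{over }M\in\cM_b .
\end{equation}
Write $M=R^TR$, with $R$ upper triangular and positive on the diagonal. The objective becomes $\sum_i\|Rq_i\|-\sum_j\ln R_{jj}$, and the constraints become $\|R\|_{\rm op}\le1$ and $-\sum_j\ln R_{jj}\le b\ln2$. This problem is convex. Its feasible set is bounded and contains a ball of radius $\Omega(1/d)$, and $0\le G\le m+b$ on that set. So we can find, in time polynomial in $d,m,b$, a feasible $\hat M$ whose value is within $1/4$ of the minimum.

\begin{lemma}
\label{lem:learn}
For every distribution $\Q$ on unit vectors and a fresh query $q\sim\Q$, we have $\E\|q\|_{\hat M}\le4\Delta(b)+4b/m$.
\end{lemma}

\begin{proof}
Let $M^*$ minimize $G$, and put $\psi(r)=r-1-\ln r$. We claim that for every unit $u$ and every $M\in\cM_b$,
\begin{equation}
\label{eq:growth}
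G(M)-G(M^*)\ge\psi\big(\|u\|_M/\|u\|_{M^*}\big).
\end{equation}
The problem is convex in the triangular factor for \emph{every} orthonormal basis. Choose a basis whose first vector is $u$, so that $\|u\|_M=R_{11}$. Then $G=G_0-\ln R_{11}$ with $G_0$ convex. The derivative of $G$ at $R^*$ towards $R$ is nonnegative, so $G_0(R)-G_0(R^*)\ge R_{11}/R^*_{11}-1$. This proves \eqref{eq:growth}. It follows that $M^*$ is unique. Since $\psi(2)>1/4$, it also follows that $\|u\|_{\hat M}\le2\|u\|_{M^*}$ for all $u$.

Let $M^+$ minimize $G(M)+\|q\|_M$, which is the objective for $m+1$ examples. Put $a=\|q\|_{M^+}$ and $a^*=\|q\|_{M^*}$. Adding \eqref{eq:growth} for the two objectives gives
\[
a^*-a\ge\psi(a/a^*)+\psi(a^*/a)=\frac{(a^*-a)^2}{aa^*}.
\]
Thus $a^*-a\le aa^*\le a$, and $\|q\|_{\hat M}\le4a$. By exchangeability, $(m+1)\E a$ is at most the expected minimum of the objective for $m+1$ examples. Evaluating that objective at the minimizer in $\Delta(b)$ bounds it by $(m+1)\Delta(b)+b\ln2$.
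\end{proof}

The \emph{learned quantizer} is built from $\hat M$ after raising all eigenvalues below $m^{-2}$ to $m^{-2}$. This adds at most $1/m$ to $\|q\|_{\hat M}$ and ensures that no table has more than $m$ entries.

\section{Theoretical analysis}
\label{sec:theory}

We now compare these quantizers with arbitrary indexes. The proofs are in the appendix. The database consists of $n$ independent samples from the data distribution.

\begin{definition}
An \emph{index with $b$ bits per vector} maps the database to a string of $nb$ bits. Given this string and a query $q$, it outputs an ordering of $\{1,\dots,n\}$ and score estimates $\hat s_1,\dots,\hat s_n$. Both steps are arbitrary measurable maps and may share a random seed. The \emph{ranking error} $\delta(q)$ is the expected fraction of the $\binom n2$ pairs that are misordered. The \emph{score error} is $\epsilon(q)=\frac1n\sum_i\E|\hat s_i-q^Tx_i|$.
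\end{definition}

Expectations are over the database and the seed. Anything that does not depend on the sampled database, such as a codebook designed for the distributions, is stored for free. The quantizer of Sec.~\ref{sec:build} is one such index.

The central fact concerns a single vector and any side information about it. Mutual information is measured in nats.

\begin{theorem}
\label{thm:ellipsoid}
Let $x$ be $\kappa$-regular, and let $W$ be any random variable with $I(x;W)\le b\ln2$. There is $M\in\cM_b$ such that
\[
\|q\|_M\le\sqrt{6\pi e}\,\kappa\,e^{-I(q^Tx;W)}\qquad\text{for every unit vector }q .
\]
\end{theorem}

Some assumption on the data is needed. If $x$ is uniform on $2^b$ points and $W=x$, then $I(q^Tx;W)=b\ln2$ in almost every direction, whereas a matrix in $\cM_b$ must divide its $b$ bits among the directions.

An accurate ranking carries a lot of information about the scores. Theorem~\ref{thm:ellipsoid} therefore leads to our main result.

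\begin{theorem}
\label{thm:main}
Let the data be $\kappa$-regular. For every index with $b$ bits per vector there is $M\in\cM_b$ whose product quantizer satisfies, for all unit queries $q$,
\[
\delta_{\rm PQ}(q)\le C\Big(\delta(q)+\frac1n\Big)
\qquad\text{and}\qquad
\sqrt{\E(q^Tx-q^T\hat x)^2}\le C\epsilon(q).
\]
For log-concave data, $C$ is an absolute constant.
\end{theorem}

Let $\delta^*(b)$ be the infimum of $\E_{q\sim\Q}\delta(q)$ over all indexes with $b$ bits per vector. The next theorem identifies this quantity and shows how to approach it from examples.

\begin{theorem}
\label{thm:learn}
For $\kappa$-regular data and every query distribution,
\[
\Delta(b)/C-1/n\ \le\ \delta^*(b)\ \le\ C\Delta(b).
\]
The quantizer learned from $m$ examples uses at most $b$ bits per vector. Its ranking error, averaged over the examples and a fresh query, is at most
\[
C\Big(\delta^*(b)+\frac1n+\frac bm\Big).
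\]
\end{theorem}

The dependence on $m$ cannot be improved, and even exact knowledge of $\Sigma_{\Q}$ is no substitute for the examples.

\begin{theorem}
\label{thm:lower}
Let the data be standard Gaussian.
\begin{enumerate}
\item[(a)] For every $A\ge1$ there is $c>0$ with the following property. Let $m\ge2$, $c^{-1}\log_2m\le b\le m$, $d>10b$ and $n\ge40$. For every procedure that turns $m$ examples into an index with $b$ bits per vector, some $\Q$ forces an expected ranking error of at least $A\delta^*(b)+cb/m$.
\item[(b)] For every $b\ge2$ there are $b+1$ distributions on unit queries in $\mathbb{R}^{b+2}$, all with the same $\Sigma_{\Q}$ and all with $\delta^*(b)=O(2^{-b/2})$, such that every index with $b$ bits per vector has ranking error at least $\Omega(2^{-b/4}/\sqrt b)-1/n$ on one of them.
\end{enumerate}
\end{theorem}

\section{Concentration for Gaussian data}
\label{sec:tails}

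The analysis in~\cite{quip} proceeds by bounding the probability that the score error exceeds a tolerance. A bound on the second moment does not give the best possible value of this probability. For Gaussian data we can match it up to constants, at the price of a constant factor in length and of codewords that no longer lie in disjoint subspaces. Queries may now have any norm, which also allows the tolerance to depend on the query.

\begin{theorem}
\label{thm:tails}
Let the data be Gaussian, let $\Q$ be any distribution on $\mathbb{R}^d$, and let $\epsilon>0$ and $0<\delta\le1/8$. Suppose that some index with $b$ bits per vector has $\mathbb{P}(|\hat s_i-q^Tx_i|>\epsilon)\le\delta$ for $q\sim\Q$ and a uniformly random $i$. Given $b,\epsilon,\delta$ and $O(b/\delta)$ example queries, one can construct vectors $u_1,\dots,u_B$ and a randomized encoder $x\mapsto s\in\{\pm1\}^B$ such that, with probability at least $9/10$ over the training,
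\[
B=O\big(b+\log^2(1/\delta)\big),\qquad
\mathbb{P}\Big(\Big|q^Tx-\sum_{k=1}^Bs_k\,q^Tu_k\Big|>25\epsilon\Big)=O(\delta).
\]
All implied constants are absolute.
\end{theorem}

Grouping the signs into bytes again gives an estimator computed by table lookups. Besides elementary linear algebra, training uses one eigendecomposition and $O(\log\log(1/\delta))$ convex quadratic programs. The encoder first rounds $x$ in a learned basis. It then makes one pass over the remaining examples, corrects its residual whenever an example constraint is violated, and encodes the corrections.

\section{Conclusion}

For log-concave data, the product structure costs only a constant factor in score error and, up to an additive $O(1/n)$, in pairwise ranking error. This holds for every code length and every query. The relevant feature of the query distribution is the function $M\mapsto\E\sqrt{q^TMq}$, which can be optimized from a number of examples proportional to the code length divided by the target error. Two questions remain open: whether Theorem~\ref{thm:tails} extends to log-concave data, and what replaces the ellipsoid when only the top few results matter.

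\section{Appendix}

\subsection{The ellipsoid of a code -- proof of Theorem~\ref{thm:ellipsoid}}

\begin{proof}
For a unit vector $q$, put $a(q)=q\,e^{I(q^Tx;W)}/(\sqrt{6\pi e}\,\kappa)$. We need $M\in\cM_b$ with $\|a(q)\|_M\le1$ for all $q$.

We first show that any unit vectors $q_1,\dots,q_k$ satisfy
\begin{equation}
\label{eq:gram}
\det\Gram\big(a(q_1),\dots,a(q_k)\big)\le4^b\,3^{-k}.
\end{equation}
We may assume that they are linearly independent. Let $S=(q_j^Tx)_{j\le k}$. Regularity bounds its differential entropy by $h(S)\ge\frac12\ln\det\Gram(q_1,\dots,q_k)-k\ln\kappa$. Unit variance gives $h(S_j)\le\frac12\ln(2\pi e)$. By data processing and subadditivity of conditional entropy,
\begin{align*}
b\ln2\ge I(S;W)&\ge h(S)-\sum_jh(S_j)+\sum_jI(S_j;W)\\
&\ge\tfrac12\ln\det\Gram(q_1,\dots,q_k)-\tfrac k2\ln(2\pi e\kappa^2)+\sum_jI(S_j;W).
\end{align*}
This is \eqref{eq:gram}. It also holds for $k=0$, with the empty determinant equal to $1$.

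Since $\cM_b$ is compact, it suffices to satisfy finitely many constraints $\|a_j\|_M\le1$, where $a_j=a(q_j)$. Maximize $\ln\det M$ subject to these constraints and $0\prec M\preceq I$. A small multiple of $I$ is strictly feasible, so the maximizer satisfies the Karush--Kuhn--Tucker conditions
\[
M^{-1}=H+Z,\qquad H=\sum_jc_ja_ja_j^T,\qquad Z(I-M)=0,\qquad c_j(1-\|a_j\|_M^2)=0,
\]
with $c_j\ge0$ and $Z\succeq0$. The matrices $M,Z,H$ commute. In a common eigenbasis, let $\sigma_i^2$ and $\lambda_i$ be the eigenvalues of $M$ and $H$. If $\sigma_i<1$ then $\lambda_i=\sigma_i^{-2}$. If $\sigma_i=1$ then $0\le\lambda_i\le1$. Consequently,
\[
\ln\det M^{-1}=\sum_i\ln\max(1,\lambda_i),\qquad \sum_jc_j=\tr(MH)=\sum_i\min(1,\lambda_i).
\]
Every $\lambda\ge0$ satisfies $\ln(1+3\lambda)\ge\ln\max(1,\lambda)+\min(1,\lambda)$. Hence
\[
\det(I+3H)\ge\det(M^{-1})\,e^{\sum_jc_j}.
\]
On the other hand, the Cauchy--Binet formula and \eqref{eq:gram} give
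\[
\det(I+3H)=\sum_{J}\Big(\prod_{j\in J}3c_j\Big)\det\Gram(a_j:j\in J)\le4^b\prod_j(1+c_j)\le4^be^{\sum_jc_j},
\]
where $J$ ranges over all subsets of the constraints. The exponential factors cancel, and $\det M\ge4^{-b}$.
\end{proof}

\subsection{Comparison with an index -- proofs of Theorems~\ref{thm:main} and~\ref{thm:learn}}

\begin{proof}
Let $Y$ consist of the stored string and the seed. Choose $i$ uniformly at random, and put $x=x_i$ and $W=(i,Y,x_1,\dots,x_{i-1})$. Independence of the database vectors and the chain rule give
\begin{equation}
\label{eq:rate}
I(x;W)=\tfrac1nI(x_1,\dots,x_n;Y)\le b\ln2.
\end{equation}
Fix a unit $q$ and write $S_j=q^Tx_j$. Let $\Pi$ be the true ordering, which is uniform over the $n!$ possibilities. Then
\[
nI(q^Tx;W)\ge\sum_jI(S_j;Y,S_1,\dots,S_{j-1})=I(S_1,\dots,S_n;Y)\ge\ln n!-H(\Pi\mid Y).
\]
Given $Y$, the ordering $\Pi$ is determined by its inversion table relative to the output of the index. This table consists of $n$ nonnegative integers whose sum has expectation $\delta(q)\binom n2$. A nonnegative integer variable with mean $\mu$ has entropy at most $\ln(e(1+\mu))$. By concavity, $H(\Pi\mid Y)\le n\ln(e(1+n\delta(q)/2))$. With $n!\ge(n/e)^n$ we obtain
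\begin{equation}
\label{eq:rank}
e^{-I(q^Tx;W)}\le e^2\big(\delta(q)/2+1/n\big).
\end{equation}
For the scores, regularity gives $h(q^Tx)\ge-\ln\kappa$. The Laplace law maximizes entropy for a given mean absolute value, so $h(q^Tx\mid W)\le\ln(2e\,\epsilon(q))$. Thus $e^{-I(q^Tx;W)}\le2e\kappa\,\epsilon(q)$.

The variable $W$ does not depend on $q$. Theorem~\ref{thm:ellipsoid} therefore gives a single $M\in\cM_b$ with
\begin{equation}
\label{eq:dominate}
\|q\|_M\le C\min\big(\delta(q)+1/n,\ \epsilon(q)\big)\qquad\text{for all unit }q.
\end{equation}
Together with Lemma~\ref{lem:pq}, this proves Theorem~\ref{thm:main}.

Averaging \eqref{eq:dominate} over $\Q$ gives $\Delta(b)\le C(\delta^*(b)+1/n)$. Lemma~\ref{lem:pq} gives $\delta^*(b)\le C\Delta(b)$. By Lemmas~\ref{lem:pq} and~\ref{lem:learn}, the learned quantizer has expected ranking error at most $C(\Delta(b)+b/m)$. This proves Theorem~\ref{thm:learn}.
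\end{proof}

\subsection{The need for examples -- proof of Theorem~\ref{thm:lower}}

\begin{proof}
Denote the standard basis by $e_0,\dots,e_{d-1}$.

(a) The coordinates of $x$ are independent, so \eqref{eq:rate} gives $\sum_jI(e_j^Tx;W)\le b\ln2$ for every index. By \eqref{eq:rank} and Jensen's inequality, the average of $\delta(e_j)$ over $j\ge1$ is at least $2(e^{-2}2^{-1/10}-1/40)>1/5$.

Put $\ell=\lceil\log_2(40A)\rceil$, $k=\lfloor b/(2\ell)\rfloor$ and $p=k/(2m)$. For small $c$ we have $k\ge b/(4\ell)$ and $2^{-\lfloor b/2\rfloor}\le p/(40A)$. Fill $k$ slots with independent uniform choices from $e_1,\dots,e_{d-1}$. Let $q=e_0$ with probability $1-p$, and otherwise let $q$ be the content of a uniform slot.

An index that knows the slots can use equiprobable scalar cells, with $\lfloor b/2\rfloor$ bits for $e_0$ and $\ell$ bits for each slot. Hence $\delta^*(b)\le2^{-\lfloor b/2\rfloor}+p2^{-\ell}\le p/(20A)$. A given slot is missed by all examples with probability at least $1/2$, and its content is then uniform and independent of the learned index. The expected ranking error of that index is therefore at least $p/10$. For some contents of the slots it is at least $A\delta^*(b)+p/20$, and $p/20\ge cb/m$ for small $c$.

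(b) Put $p=2^{-b/2}$ and $\eta^2=p/((1-p)b)$. For $1\le j\le b+1$, let $\Q_j$ give mass $(1-p)/2$ to each of $q_\pm=\sqrt{1-\eta^2}\,e_0\pm\eta e_j$, and mass $p/b$ to each $e_i$ with $i\notin\{0,j\}$. The matrix $\Sigma_{\Q_j}$ does not depend on $j$. Taking $M$ with eigenvalue $2^{-b}$ on $e_0,e_j$ and $1$ elsewhere shows that $\Delta(b)\le2p$. So $\delta^*(b)=O(p)$.

Given any index, take $M$ from \eqref{eq:dominate}. Hadamard's inequality gives $\prod_{j\ge1}M_{jj}\ge4^{-b}$, so $M_{jj}\ge1/4$ for some $j\ge1$. For this $j$ we have $\|q_+\|_M+\|q_-\|_M\ge2\eta\|e_j\|_M\ge\eta$. By \eqref{eq:dominate}, the ranking error under $\Q_j$ is at least $\Omega(\eta)-1/n$.
\end{proof}

\subsection{Concentration -- proof of Theorem~\ref{thm:tails}}

Let $g$ be a standard Gaussian vector, $\gamma$ its law, and $\gamma_M$ the law $N(0,M)$. We use the following facts, in which $K,K'$ are closed, convex and symmetric about the origin.
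\begin{enumerate}
\item[(F1)] $\gamma_M(K\cap K')\ge\gamma_M(K)\gamma_M(K')$~\cite{royen}.
\item[(F2)] If $M\preceq M'$, then $\gamma_M(K)\ge\gamma_{M'}(K)$~\cite{anderson}.
\item[(F3)] If $F$ is convex and $\gamma(K)>0$, then $\E[F(g)\mid g\in K]\le\E F(g)$~\cite{harge}.
\item[(F4)] Let $\mathcal A$ be an event in a product probability space, and let $f(\omega)=\min_{y,y'\in\mathcal A}\#\{i:\omega_i\notin\{y_i,y_i'\}\}$. Then $\E2^f\le\mathbb{P}(\mathcal A)^{-2}$~\cite[Theorem 3.1.1]{talagrand}.
\item[(F5)] If $F$ is $1$-Lipschitz, then $\E e^{\lambda(F(g)-\E F(g))}\le e^{\lambda^2/2}$ for all real $\lambda$ (Gaussian concentration).
\end{enumerate}
We write $r\cx r'$ if $\E F(r)\le\E F(r')$ for all convex $F$. This order is preserved under mixtures and independent sums. Rescale the queries so that $\sqrt2\,\epsilon=1$. Put $m=\lfloor b/\delta\rfloor$ and $L=2\ln(1/\delta)$.

The given index may fail on different queries for different vectors. The first lemma replaces it by one convex set and a fixed list of exceptions.

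\begin{lemma}
\label{lem:body}
For a sample of $m$ queries there are a closed symmetric convex set $K_0$ and a number $f$, both depending on the sample, such that $\gamma(K_0)\ge2^{-26b}$, $\E f\le26b$, and all but $f$ of the sampled queries satisfy $|q^Tz|\le1$ on $K_0$.
\end{lemma}

\begin{proof}
Take $(x,W)$ as in \eqref{eq:rate}, and let $x'$ be a conditionally independent copy of $x$ given $W$. The relative entropy of $(x,x')$ from $\gamma\otimes\gamma$ is $I(x;x')\le b\ln2$. So the law $\nu$ of $z=(x-x')/\sqrt2$ has $D(\nu\|\gamma)\le b\ln2$. Except with probability $2\delta$, both $q^Tx$ and $q^Tx'$ are within $\epsilon$ of the same estimate, and then $|q^Tz|\le1$.

By Markov's inequality, the set $U=\{z:\Q(|q^Tz|>1)\le4\delta\}$ has $\nu(U)\ge1/2$. Since $D(\nu\|\gamma)\ge\nu(U)\ln(1/\gamma(U))-\ln2$, we get $\gamma(U)\ge4^{-b-1}$. For a sample $\omega$, let $K(\omega)=\{z:|\omega_i^Tz|\le1\text{ for all }i\}$. Then
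\[
\E\gamma(K(\omega))\ge4^{-b-1}(1-4\delta)^m\ge2^{-12b}.
\]
So the event $\mathcal A=\{\gamma(K(\omega))\ge2^{-13b}\}$ has probability at least $2^{-13b}$. Take $f$ from (F4), let $y,y'$ attain the minimum, and put $K_0=K(y)\cap K(y')$. The claims follow from (F1), (F4) and Jensen's inequality.
\end{proof}

The next lemma bounds the total size of the corrections over all scales.

\begin{lemma}
\label{lem:dist}
Every closed symmetric convex $K$ with $\gamma(K)>0$ satisfies $\sum_{j\ge1}\E\dist(g,2^jK)^2\le\log_2(1/\gamma(K))$.
\end{lemma}

\begin{proof}
The function $\|z\|^2-\dist(z,\lambda K)^2=\sup_{y\in\lambda K}(2y^Tz-\|y\|^2)$ is convex in $z$. By a change of variables and (F3),
\[
\lambda\frac{\partial}{\partial\lambda}\ln\gamma(\lambda K)=d-\E\big[\|g\|^2\mid g\in\lambda K\big]\ge\E\dist(g,\lambda K)^2 .
\]
The right side decreases in $\lambda$. Divide by $\lambda$ and integrate over each interval $[2^{j-1},2^j]$.
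\end{proof}

The third lemma encodes a short vector so that the error is dominated by Gaussian noise.

\begin{lemma}
\label{lem:sign}
Let $D,\rho>0$ and $k=\lceil2\pi D^2/\rho^2\rceil$, and let $g_1,\dots,g_k$ be independent standard Gaussian vectors. For every fixed $v$ with $\|v\|\le D$, one can choose random signs $s_i$ so that $\hat v=\sqrt{\pi/2}\,(D/k)\sum_is_ig_i$ satisfies $v-\hat v\cx\rho g$.
\end{lemma}

\begin{proof}
Write $v=\|v\|u$ with $\|u\|=1$. Take $s_i=\beta_i\,\mathrm{sign}(u^Tg_i)$, where the $\beta_i$ are independent signs with mean $\|v\|/D$. Then $\E\hat v=v$. The component of $s_ig_i$ orthogonal to $u$ is standard Gaussian and independent of $\zeta_i=s_iu^Tg_i$. Since $|\zeta_i|=|u^Tg_i|$, symmetrization gives $\zeta_i-\E\zeta_i\cx N(0,4)$. Thus $s_ig_i-\E s_ig_i\cx2g$. Sum over $i$ and use the symmetry of $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tails}]
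We bound the length and the failure probability in expectation over the training. Markov's inequality then gives the theorem.

\emph{Step 1: learning a metric.} Start from $M=I$ and process $m$ examples in turn. Whenever $\|q\|_M>2$, add $qq^T/\|q\|_M^2$ to $M^{-1}$. Each update halves $\det M$. Let $N$ be the number of updates, and apply Lemma~\ref{lem:body} to this sample. By (F2), no update decreases $\gamma_M(K_0)$. An update by a non-exceptional query multiplies the density on $K_0$ by at least $\sqrt2e^{-1/8}>2^{1/4}$. Hence $N\le104b+f$ and $\E N\le130b$.

Call $q$ \emph{light} if $\|q\|_M\le2$ for the final $M$. Since $M$ only decreases, a fresh query fails to be light with probability at most $\E N/m=O(\delta)$. We condition on $M$ in Steps 2--4.

\emph{Step 2: initial rounding.} At most $N$ eigenvalues $\sigma_i^2$ of $M$ are below $1$, and $\sum_i\log_2\sigma_i^{-2}=N$. Round each corresponding coordinate $\xi_i$ of $x$ to the nearest point of the symmetric grid with spacing $\sigma_i$ and $2^{\lceil\log_2(3/\sigma_i^2)\rceil}$ points. This uses at most $4N$ bits, and the grid points are signed sums of fixed numbers.

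From now on multiply data vectors by $M^{-1/2}$ and queries by $M^{1/2}$. Scores are unchanged, light queries have norm at most $2$, and $\gamma_M$ becomes the standard Gaussian measure. Let $v_0$ be the error in the rounded coordinates. Its entries are at most $1/2+(|\xi_i|-1/\sigma_i)_+/\sigma_i$ in absolute value. The second terms are independent, and each exceeds $t$ with probability at most $e^{-(1/\sigma_i+t\sigma_i)^2/2}\le e^{-t}$. An exponential variable is half the sum of two squared standard Gaussians. So the Euclidean norm of these terms is stochastically dominated by the squared $\ell_4$ norm of a standard Gaussian vector in $\mathbb{R}^{2N}$. By (F5), except with probability $e^{-L}$,
\[
\|v_0\|\le D_0:=\sqrt N/2+\big((6N)^{1/4}+\sqrt{2L}\big)^2 .
\]
Encode $v_0$ by Lemma~\ref{lem:sign} with $D=D_0$ and $\rho=1$, using $O(N+L^2)$ bits.

Every use of Lemma~\ref{lem:sign} has its own Gaussian vectors, drawn during training. If its input is longer than $D$, we say that an \emph{overflow} occurs and count the encoding as failed. For the analysis we then continue with $\hat v=v$, so that the conclusion of the lemma always holds conditionally on the past. The residual $r_1$ is the sum of the unrounded Gaussian coordinates and $v_0-\hat v_0$. Therefore $r_1\cx2g$.

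\emph{Step 3: corrections.} Put $\rho_j=8\cdot4^{-j}$ and $t_j=2^j\rho_j$. Let $J$ be the least integer with $\rho_{J+1}^2\le1/(8L)$, so that $J=O(\log L)$. For $j=1,\dots,J$, training draws $m_j=\lceil m2^{-j}\rceil$ fresh examples. Let $K_j$ be the intersection of the slabs $\{z:|q^Tz|\le1\}$ over the light ones. Training also computes $a_j=\dist(g,2^jK_j)$ for one fresh Gaussian vector $g$, and sets $D_j=2\rho_j(a_j+2\sqrt{2L})$.

The encoder enters stage $j$ with a residual $r_j\cx\rho_jg$ that is independent of these examples. It starts at $y^{(0)}=r_j$. If the $i$th example $q$ is light, $y^{(i)}$ is the projection of $y^{(i-1)}$ on the slab $\{|q^Ty|\le t_j\}$. Otherwise $y^{(i)}=y^{(i-1)}$. The encoder takes $y_j=y^{(\tau)}$ for a uniform $\tau\in\{0,\dots,m_j-1\}$. It encodes $v_j=r_j-y_j$ by Lemma~\ref{lem:sign} with $D=D_j$ and $\rho=\rho_{j+1}$, and sets $r_{j+1}=v_j-\hat v_j$. This uses $O(a_j^2+L)$ bits.

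The reconstruction is the grid point plus $\sum_{j=0}^J\hat v_j$. It is a signed sum of vectors fixed during training, and in the absence of overflow its error is
\begin{equation}
\label{eq:error}
y_1+\dots+y_J+r_{J+1}.
\end{equation}

\emph{Step 4: length and accuracy of the corrections.} Let $K$ be the intersection of the slabs of the light members of $m$ fresh examples. Each such slab has Gaussian measure at least $1/4$. By Lemma~\ref{lem:body}, (F1) and (F2), the measure of $K$ is at least $2^{-26b}4^{-f}$. Since $m_j\le m$, Lemma~\ref{lem:dist} gives
\begin{equation}
\label{eq:total}
\sum_{j=1}^J\E a_j^2\le26b+2\E f\le78b .
\end{equation}

Let $y^*$ be the point of $t_jK_j$ nearest to $r_j$, and put $d_j=\|r_j-y^*\|$. Every slab of stage $j$ contains $y^*$, so
\begin{equation}
\label{eq:project}
\|y^{(i)}-y^*\|^2\le\|y^{(i-1)}-y^*\|^2-\|y^{(i)}-y^{(i-1)}\|^2 .
\end{equation}
In particular $\|v_j\|\le2d_j$. Distance to a convex set is convex and $1$-Lipschitz. Let $\mu_j=\E[a_j\mid K_j]$. The relation $r_j\cx\rho_jg$ and (F5) give $\E[e^{\lambda d_j/\rho_j}\mid K_j]\le e^{\lambda\mu_j+\lambda^2/2}$ for $\lambda\ge0$. Hence $d_j\le\rho_j(\mu_j+\sqrt{2L})$ except with probability $e^{-L}$. By (F5), also $\mu_j\le a_j+\sqrt{2L}$ except with probability $e^{-L}$. So stage $j$ overflows with probability at most $2e^{-L}$.

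A light example with $|q^Ty^{(i-1)}|>2t_j$ causes a step of length at least $t_j/2$. By \eqref{eq:project}, a full pass contains at most $4d_j^2/t_j^2$ such examples. The convex order gives $\E d_j^2\le\rho_j^2\E a_j^2\le78b\rho_j^2$. The $i$th example is independent of $y^{(i-1)}$, and $\tau$ is uniform. So for a fresh query $q$,
\[
\mathbb{P}\big(q\text{ is light and }|q^Ty_j|>2t_j\big)\le\frac{312\,b\,4^{-j}}{m_j}\le\frac{312\,b}{m}\,2^{-j}.
\]
Finally, $r_{J+1}\cx\rho_{J+1}g$ gives $\mathbb{P}(|q^Tr_{J+1}|>1)\le2e^{-1/(8\rho_{J+1}^2)}\le2e^{-L}$ for every light $q$.

\emph{Step 5: totals.} By \eqref{eq:total} and $\E N\le130b$, the expected length is $O(b+L^2+JL)=O(b+\log^2(1/\delta))$. The number of examples is at most $2m+J=O(b/\delta)$. The bad events above have total probability $O(b/m+Je^{-L})=O(\delta)$. Outside them, \eqref{eq:error} bounds the score error by $2\sum_jt_j+1\le17=17\sqrt2\,\epsilon<25\epsilon$.
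\end{proof}

\end{document}
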